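\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\def\lla{\left\langle}
\def\rra{\right\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Unbounded $H^\infty$ norm of adaptive filtering under saturation and dead-zone nonlinearities: Growth rates in the tap length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
For a linear unknown system, the LMS algorithm keeps the energy of the estimation error below that of the disturbances, whatever the tap length $N$. We prove that no algorithm has such a guarantee, with any constant independent of $N$, once the output of the unknown system passes through a known saturation or dead zone. For both types, the optimal $H^\infty$ norm is $(\log N)^{1/4+o(1)}$. More precisely, let the impulse response and the tap input vectors have norm at most one, and fix a threshold in $(0,1)$. The least worst-case error energy under noise of energy $B$ is then of order $1+B+\sqrt{B\log N}$, up to a factor $\sqrt{\log\log N}$ in either direction. It is at most one without noise, but unbounded in $N$ for every $B>0$. If the noise must pass with gain one, the additive cost is $\Theta(\log N)$, and the ratio of the costs of the two types tends to one when their thresholds agree. This cost is $O(\log N)$ for every Lipschitz nonlinearity and is bounded for smooth ones such as the error function. The lower bounds for the two types hold on a tapped delay line. The upper bounds are existence results and make no claim about computational cost.

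\bigskip
\noindent
Keywords: adaptive filter, system identification, $H^\infty$ norm, saturation-type nonlinearity, dead-zone-type nonlinearity, minimax analysis, martingale

\section{Introduction}\label{sec:intro}
An echo canceller has to predict the output of a path that is only approximately linear. Miyoshi and Yamaguchi \cite{MY} modeled such a path as an FIR filter followed by a saturation or a dead zone. They calculated the mean square error (MSE) of a long least-mean-square (LMS) filter with white input, and found that the two types have the same steady-state MSE when their thresholds are equal. Their aim was to understand what a nonlinearity in the unknown system does to adaptation.

The error floor in \cite{MY} arises because the adaptive filter is linear. To see what the nonlinearity itself costs, we tell the filter what the nonlinearity is and allow it to use any causal rule. The benchmark is the robustness theorem of Hassibi {\it et al.} \cite{HSK}. For a linear system, the error energy of the LMS algorithm never exceeds the disturbance energy. This requires no statistical assumption, and the tap length $N$ does not appear in it.

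There is a good reason to expect a similar theorem for the two nonlinear types. Without noise, a small modification of the LMS algorithm satisfies exactly the bound of the linear case. We show that the expectation is false, and we determine how fast the guarantee deteriorates. Our contributions are the following. All of them concern a known nonlinearity and tap input vectors of norm at most one.

\begin{itemize}
\item For both types and every positive threshold, the optimal $H^\infty$ norm is $(\log N)^{1/4+o(1)}$. For impulse responses in the unit ball and a threshold in $(0,1)$, we also find the least worst-case error energy at every noise energy, up to a factor of order $\log\log N$ (Theorem~\ref{thm:main}). Noise of arbitrarily small energy makes it unbounded in $N$.
\item For impulse responses in the unit ball, we study the additive cost of keeping the noise gain equal to one. It is $O(\log N)$ for every Lipschitz nonlinearity, and it is bounded under a mild smoothness condition. For the two types with a common threshold in $(0,1)$, the costs have exact order $\log N$ and are asymptotically equal (Theorem~\ref{thm:cost}). Thus the equality observed in \cite{MY} has a worst-case counterpart for optimal filters.
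\item The same analysis improves the noise-free bound for online regression with $k$ bounded rectified linear units from $O(k^2\log^4N)$ \cite{DMM} to $O(k^2\log N)$, which is optimal in order for fixed $k\ge2$ (Corollary~\ref{cor:relu}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Sect.~\ref{sec:model} defines the model and the performance measures. In Sect.~\ref{sec:analysis}, we convert the worst-case problem into a martingale inequality and obtain lower and upper bounds. These are combined and discussed in Sect.~\ref{sec:results}. Section~\ref{sec:conclusions} concludes the paper, and the appendices contain the derivations of the upper bounds.

{\it Notation:}
Vectors and matrices are set in bold, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max(t,0)$. We write $\langle\cdot\rangle$ for expectation, $\langle\cdot\mid\cA\rangle$ for conditional expectation, and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. Logarithms are natural unless a base is shown. We assume $N\ge16$ and put
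\[
L\triangleq\log N,\qquad \ell\triangleq\log\log N .
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a subscript shows a dependence.

\section{Related Works}\label{sec:related}
Most analyses of saturation and dead zones in adaptive systems are statistical and concern a specified algorithm. Costa {\it et al.} \cite{Costa2001,Costa2008} placed the nonlinearity after the adaptive filter and represented it by the error function (erf). Miyoshi \cite{Miyoshi2022} treated exact clipping in that position, and Miyoshi and Yamaguchi \cite{MY} moved the piecewise linear nonlinearity to the unknown system. We shall see that the erf model and the piecewise linear model behave differently in the worst case.

For linear systems, bounds independent of $N$ were obtained by Hassibi {\it et al.} \cite{HSK} and Cesa-Bianchi {\it et al.} \cite{CLW}. For nonlinear models, Hassibi {\it et al.} \cite{HSKbp} proved a local $H^\infty$ property of backpropagation. Helmbold {\it et al.} \cite{HKW} and Kivinen {\it et al.} \cite{KWH} obtained global bounds for an increasing nonlinearity by replacing the squared error with a loss matched to it. Diakonikolas {\it et al.} \cite{DKMR} gave conditional computational hardness results for one rectified linear unit (ReLU) with squared loss and adversarial noise. Our lower bounds are unconditional and apply to filters with unlimited computing power.

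The closest work is that of Doron-Arad {\it et al.} \cite{DMM} on noise-free online regression. For a single ReLU, they prove a total squared error of $O(1)$. For networks of $k\ge2$ units in dimension $N$, they prove the upper bound $O(k^2\log^4N)$ and, when $N/k^2\to\infty$, the lower bound $\Omega(k^2\log(N/k^2))$. Logarithmic growth was therefore known for sums of units. They leave the case of a bounded noise budget open. We show that growth occurs for a single monotone unit as soon as this budget is positive.

Several of our tools are borrowed. The minimax and symmetrization steps follow the approach of Rakhlin {\it et al.} \cite{RST}. The effect of a Lipschitz function on sequential complexities is studied there and by Block {\it et al.} \cite{BDR}. We use chaining with mutual information in the manner of Asadi {\it et al.} \cite{AAV} and Zhou {\it et al.} \cite{ZTL}, the I--MMSE formula of Guo {\it et al.} \cite{GSV}, and comparison with a Gaussian mixture as in Kakade and Ng \cite{KN}.

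\section{Model}\label{sec:model}
The unknown system has a time-invariant impulse response $\bm g\in\mathbb R^N$. At times $n=1,\dots,T$, its noisy output is
\begin{align}
d(n)=f(x(n))+\xi(n),\qquad x(n)=\bm g^\top\bm u(n),\qquad \|\bm u(n)\|\le1 .
\end{align}
The noise $\xi(n)$ is an arbitrary real sequence. We consider two input models. For {\it delay-line input},
\begin{align}
\bm u(n)=[u(n),u(n-1),\dots,u(n-N+1)]^\top,
\end{align}
where the samples before $n=1$ need not vanish. For {\it unrestricted input}, the $\bm u(n)$ are arbitrary vectors in the unit ball. A statement holds for each model unless one of them is specified.

The function $f:\mathbb R\to\mathbb R$ is always $1$-Lipschitz with $f(0)=0$. Our main examples are those of \cite{MY}, with a threshold $Z>0$:
\begin{itemize}
\item Saturation type: $f_S(x)=\max\{-Z,\min\{x,Z\}\}$.
\item Dead-zone type: $f_D(x)=x-f_S(x)$.
\end{itemize}

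A {\it scenario} is a choice of $\bm g$, a finite $T$, the input, and the noise. A {\it filter} is any deterministic rule that produces $y(n)$ from $\bm u(1),\dots,\bm u(n)$ and $d(1),\dots,d(n-1)$. It may depend on $f$ and $N$, but not on $T$. Its error and its a priori estimation error are
\begin{align}
e(n)=d(n)-y(n),\qquad e_a(n)=f(x(n))-y(n).
\end{align}
We write $E\triangleq\sum_n e_a(n)^2$ and $\Xi\triangleq\sum_n\xi(n)^2$.

The {\it optimal $H^\infty$ norm} $\gamma_N(f)$ is the infimum of those $\gamma>0$ for which some filter satisfies
\begin{align}
E\le\gamma^2\left(\|\bm g\|^2+\Xi\right)
\end{align}
in all scenarios. We also define the {\it minimax error energy} and the {\it cost of unit noise gain} by
\begin{align}
\cE_N(f,B)&\triangleq\inf_{\rm filters}\ \sup\{E:\ \|\bm g\|\le1,\ \Xi\le B\},\\
\Gamma_N(f)&\triangleq\inf_{\rm filters}\ \sup\{E-\Xi:\ \|\bm g\|\le1\}.
\end{align}
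The unit bounds are a normalization. If $\|\bm u(n)\|\le\rho$ and $\|\bm g\|\le G$, then $Z$ is measured in units of $\rho G$ and energies in units of $\rho^2G^2$.

For comparison, we recall what the classical energy argument gives \cite{HSK,HKW}. Let
\begin{align}
y(n)=f(\bm w(n)^\top\bm u(n)),\quad \bm w(n+1)=\bm w(n)+e(n)\bm u(n),\quad \bm w(1)=\bm0.
\label{eq:lms}
\end{align}
Each step decreases $\|\bm g-\bm w\|^2$ by at least $2e(x-\bm w^\top\bm u)-e^2$. For $f(x)=x$, this equals $e_a^2-\xi^2$, so that $\gamma_N\le1$ and $\Gamma_N\le1$. For nondecreasing $f$ and $\xi=0$, it is at least $e_a^2$. Hence
\begin{align}
\cE_N(f,0)\le1\qquad\text{for every nondecreasing $f$ and every $N$.}\label{eq:clean}
\end{align}

\section{Analysis}\label{sec:analysis}
\subsection{Reduction to a martingale inequality}
A {\it scheme} consists of a finite probability space, a random vector $\bm g$ with $\|\bm g\|\le1$, $\sigma$-fields
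\[
\cA_1\subset\cF_1\subset\cA_2\subset\dots\subset\cA_T\subset\cF_T,
\]
and an admissible input sequence in which $\bm u(n)$ is $\cA_n$-measurable. The fields $\cA_n$ and $\cF_n$ represent the knowledge just before and just after the $n$th observation. Put
\begin{align}
\delta_n\triangleq\lla f(x(n))\mid\cF_n\rra-\lla f(x(n))\mid\cA_n\rra,\qquad
v_n\triangleq\Var(f(x(n))\mid\cF_n).
\end{align}

\begin{lemma}\label{lem:dual}
Let $\Gamma,\lambda\ge0$. Some filter satisfies $E\le\Gamma+(1+\lambda)\Xi$ in all scenarios with $\|\bm g\|\le1$ if and only if every scheme satisfies
\begin{align}
\sum_n\lla\delta_n^2\rra\le\Gamma+\lambda\sum_n\lla v_n\rra.\label{eq:dual}
\end{align}
In particular,
\begin{align}
\Gamma_N(f)=\sup_{\rm schemes}\ \sum_n\lla\delta_n^2\rra.\label{eq:Gamma}
\end{align}
\end{lemma}

\begin{proof}
Given such a filter and a scheme, feed the filter $d(n)=\lla f(x(n))\mid\cF_n\rra$. Then $y(n)$ is $\cA_n$-measurable, so $\langle e_a(n)^2\rangle\ge\langle\delta_n^2\rangle+\langle v_n\rangle$, while $\langle\xi(n)^2\rangle=\langle v_n\rangle$. This gives (\ref{eq:dual}).

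Conversely, the filters with outputs in $[-1,1]$ form a convex set that is compact in the product topology. For each scenario, $E-(1+\lambda)\Xi$ is a continuous convex function on this set. By compactness, it suffices to find a filter for each finite family of scenarios. We may give them a common length by appending zero input samples and zero noise, which cannot decrease $E$. By the minimax theorem, it then suffices to bound the average of $E-(1+\lambda)\Xi$ under each probability distribution on the family, using a filter that depends on this distribution.

Let $\cA_n$ be generated by the data available for $y(n)$, and let $\cF_n$ also include $d(n)$. The filter $y(n)=\lla f(x(n))\mid\cA_n\rra$ has $\langle e_a(n)^2\rangle=\langle\delta_n^2\rangle+\langle v_n\rangle$. Since $d(n)$ is $\cF_n$-measurable, $\langle\xi(n)^2\rangle\ge\langle v_n\rangle$. The average is therefore at most $\Gamma$ by (\ref{eq:dual}).
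\end{proof}

We call a scheme {\it binary} if each $\cF_n$ is generated by $\cA_n$ and a uniform sign $\epsilon_n$ independent of $\cA_n$. In that case
\begin{align}
\delta_n=\alpha_n\epsilon_n,\qquad \alpha_n\triangleq\lla\epsilon_nf(x(n))\mid\cA_n\rra,\label{eq:alpha}
\end{align}
and we choose the signs so that $\alpha_n\ge0$.

\begin{lemma}\label{lem:sym}
For every scheme, there is a binary scheme in which each $\langle\delta_n^2\rangle$ is halved and each $\langle v_n\rangle$ is unchanged.
\end{lemma}

\begin{proof}
Let $b_n$ be the atom of $\cF_n$ that occurs. Given the outcome, draw an atom $b_n'$ from the conditional law of $b_n$ given $\cA_n$, and a uniform sign $\epsilon_n$, with all these draws independent. Let $\cA_n'$ be generated by $\cA_n$, the draws at earlier times, and the pair that equals $(b_n,b_n')$ if $\epsilon_n=1$ and $(b_n',b_n)$ otherwise. Let $\cF_n'$ also include $\epsilon_n$.

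Given $\cA_n$ and the earlier draws, $b_n$ and $b_n'$ are independent and identically distributed. Hence $\epsilon_n$ is independent of $\cA_n'$. The conditional law of $\bm g$ given $\cF_n'$ equals that given $\cF_n$, so $v_n$ is unchanged. The new increment is $(\delta_n(b_n)-\delta_n(b_n'))/2$, whose second moment is $\langle\delta_n^2\rangle/2$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}
The bound (\ref{eq:clean}) holds because every error uses up part of $\|\bm g\|^2$. In the following construction, a few noisy samples allow the same part to be used many times.

Fix integers $m\ge2$ and $K\ge1$. Put $M=2m$ and $\Omega=\mathbb Z_m\times\{0,1\}$. Consider the complete $M$-ary tree of depth $K$, and label the children of each internal node by the elements of $\Omega$. Each internal node $\nu$ carries bits $s_{\nu,j}\in\{0,1\}$, $j\in\mathbb Z_m$. To its child $\nu'$ with label $(b,b')$ we attach the map
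\begin{align}
\pi_{\nu'}(i,r)=
\begin{cases}
(i+b,\ s_{\nu,i+b}),& r=b',\\
(i,\ 1-s_{\nu,i}),& r\ne b'.
\end{cases}\label{eq:perm}
\end{align}
The first line runs through the pairs $(j,s_{\nu,j})$ and the second through the remaining pairs. Thus $\pi_{\nu'}$ is a permutation of $\Omega$.

We work in $\mathbb R^{M^{K+1}}$, with standard basis vectors $\bm\phi_{\nu,J}$ indexed by leaves $\nu$ and symbols $J\in\Omega$. For an internal node $\nu$, define
\begin{align}
\bm\phi_{\nu,J}=\frac1{\sqrt M}\sum_{\nu'}\bm\phi_{\nu',\pi_{\nu'}(J)},\qquad
\bm q_{\nu,j}=\frac1{\sqrt M}\sum_{\nu'}\bm\phi_{\nu',(j,0)},
\end{align}
where the sums run over the children of $\nu$. By induction, the vectors $\bm\phi_{\nu,J}$, $J\in\Omega$, are orthonormal and supported on the leaves below $\nu$. The {\it probe} $\bm q_{\nu,j}$ is a unit vector that depends only on bits strictly below $\nu$.

Choose a symbol $J_{\rm root}$ and put $\bm h=\bm\phi_{{\rm root},J_{\rm root}}$. This unit vector has one entry $M^{-K/2}$ for each leaf and no other nonzero entry. In particular, the sum of its entries does not depend on any of the choices. Pass the symbol down the tree by $J_{\nu'}=\pi_{\nu'}(J_\nu)$, and let $i_\nu$ be the first component of $J_\nu$. If $\nu$ has depth $k$, the part of $\bm h$ below $\nu$ is $M^{-k/2}\bm\phi_{\nu,J_\nu}$. With $\Delta_k\triangleq M^{-k/2-1}$, it follows that
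\[
\bm q_{\nu,j}^\top\bm h=\Delta_k\cdot\#\{\nu':\pi_{\nu'}(J_\nu)=(j,0)\}.
\]
By (\ref{eq:perm}), this count is $1$ if $s_{\nu,j}=0$. If $s_{\nu,j}=1$, it is $m$ for $j=i_\nu$ and $0$ otherwise. Therefore
\begin{align}
t_{\nu,j}\triangleq\Delta_k-\bm q_{\nu,j}^\top\bm h=
\begin{cases}
0,& s_{\nu,j}=0,\\
\Delta_k,& s_{\nu,j}=1,\ j\ne i_\nu,\\
-(m-1)\Delta_k,& s_{\nu,j}=1,\ j=i_\nu.
\end{cases}\label{eq:t}
\end{align}
Thus $(t_{\nu,j})_+=s_{\nu,j}\Delta_k$ for all but at most one $j$ at each node. There are $M^k$ nodes at depth $k$, and
\begin{align}
M^k\Delta_k^2=\frac1{4m^2}\qquad(k=0,\dots,K-1).\label{eq:level}
\end{align}
We always present the probes in order of decreasing depth. Each probe is then determined by the bits that belong to earlier probes.

\begin{proposition}\label{prop:lower}
Let $f\in\{f_S,f_D\}$ and $0<Z<1$. There are $\kappa\in(0,1)$ and $N_Z$, depending only on $Z$, with the following property. If $m\ge2$, $K\ge1$, $N\ge N_Z$, and $(2m)^{K+1}<N$, then for every filter there is a scenario with delay-line input and $\|\bm g\|\le1$ such that
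\begin{align}
E\ge\kappa^4\frac{K(m-1)}{16m^2},\qquad \Xi\le\kappa^4\frac{K}{4m^2}.\label{eq:lower}
\end{align}
\end{proposition}

\begin{proof}
We keep $x(n)$ in a flat part of $f$ while a probe moves along the delay line. Put $\sigma=1$ for $f_S$ and $\sigma=-1$ for $f_D$. Choose $\beta>0$ with $\beta^2\le Z/2$ and $\sqrt{Z+\beta^2}+3\beta\le1$, and set
\[
z_0=Z+\sigma\beta^2,\qquad\kappa=\beta^2/8,\qquad N_Z=64/\beta^2.
\]
Then $f=f(Z)$ on $[z_0-\beta^2,z_0+\beta^2]$, and
\begin{align}
f(Z-\sigma\kappa^2t)=f(Z)-\sigma\kappa^2t_+\qquad(|t|\le1).\label{eq:corner}
\end{align}

Place $\bm h$ and the probes on taps $2,\dots,M^{K+1}+1$. Let $\bm e_1$ be the first basis vector, and let $\bm o$ have all $N$ entries equal to $\sqrt{z_0/N}$. We take
\[
\bm g=\bm o+\beta\bm e_1+\kappa\bm h .
\]
The input is the constant $\sqrt{z_0/N}$ plus one burst for each probe. A burst starts only after the previous one has left the delay line. The burst for $\bm q=\bm q_{\nu,j}$, with $\nu$ at depth $k$, is such that
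\[
\bm u(n)=\bm o-\sigma\zeta\bm e_1+\sigma\kappa\bm q
\]
when its last sample enters. We call this the probing time. The number $\zeta$ is defined by
\[
\zeta\left(\beta+\sqrt{z_0/N}\right)=\beta^2+\kappa^2\Delta_k+\sigma\bm o^\top(\beta\bm e_1+\kappa\bm h+\sigma\kappa\bm q).
\]
Since $\bm o^\top\bm h$ is fixed, $\zeta$ depends only on $\bm q$ and $k$. The right-hand side has modulus at most $\beta^2+\kappa^2+\beta/\sqrt N+2\kappa\le2\beta^2$, so $|\zeta|\le2\beta$. Hence $\|\bm g\|\le1$, and $\|\bm u(n)\|\le1$ at all times.

At the probing time, expanding $\bm g^\top\bm u(n)$ gives $x(n)=Z-\sigma\kappa^2t_{\nu,j}$. At any other time, $\bm u(n)=\bm o+\bm b$, where $\bm b$ is a shifted, possibly truncated, burst whose first entry has modulus at most $\kappa$. Then
\[
|x(n)-z_0|=\left|\bm o^\top\bm b+\beta\bm e_1^\top(\bm o+\bm b)+\kappa\bm h^\top\bm u(n)\right|
\le\frac{3\beta}{\sqrt N}+3\kappa<\beta^2,
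\]
so $f(x(n))=f(Z)$ whatever $\bm h$ is.

We now generate the data. At nonprobing times, set $d(n)=f(Z)$. At the probing time of $(\nu,j)$, set
\[
d(n)=f(Z)-\sigma\kappa^2s_{\nu,j}\Delta_k,
\]
choosing the bit $s_{\nu,j}$ so that $|d(n)-y(n)|\ge\kappa^2\Delta_k/2$. This is legitimate because the data on which $y(n)$ depends involve only bits chosen earlier. After all bits are chosen, fix any $J_{\rm root}$. This determines $\bm g$ and hence the noise.

By (\ref{eq:t}) and (\ref{eq:corner}), each node of depth $k$ has at most one noisy sample, of modulus $\kappa^2\Delta_k$. At its other probing times, which number at least $m-1$, we have $|e_a(n)|\ge\kappa^2\Delta_k/2$. Summing with (\ref{eq:level}) proves (\ref{eq:lower}).
\end{proof}

We say that $f$ has a {\it corner} at $z$ if its two one-sided derivatives at $z$ exist and differ.

\begin{proposition}\label{prop:corner}
If $f$ has a corner at some $z\in(-1,1)$, then $\Gamma_N(f)\ge c_fL$ for unrestricted input and all sufficiently large $N$.
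\end{proposition}

\begin{proof}
Take $m=2$ and the largest $K$ with $4^{K+1}<N$. Let the bits and $J_{\rm root}$ be independent and uniform. Fix $b\in(|z|,1)$ and a small $\kappa>0$. With zeros appended as needed, put
\[
\bm g=[b,\ \kappa\bm h^\top]^\top,\qquad
\bm u=[(z+\kappa^2\Delta_k)/b,\ -\kappa\bm q_{\nu,j}^\top]^\top .
\]
These vectors lie in the unit ball, and $x=z+\kappa^2t_{\nu,j}$. Let $\cA_n$ be generated by the bits of earlier probes, and let $\cF_n$ also include the current bit. Since the maps (\ref{eq:perm}) are permutations, $J_\nu$ is uniform even given all the bits. Hence (\ref{eq:t}) gives
\[
|\delta_n|=\tfrac14\left|f(z+\kappa^2\Delta_k)-2f(z)+f(z-\kappa^2\Delta_k)\right|\ge c_f\Delta_k
\]
if $\kappa$ is small enough. Equations (\ref{eq:Gamma}) and (\ref{eq:level}) yield $\Gamma_N(f)\ge c_fK$.
\end{proof}

\subsection{Upper bounds}
Define the second modulus of smoothness and its dyadic sum by
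\begin{align}
\omega_2(f,\tau)&\triangleq\sup_{x\in\mathbb R,\ |t|\le\tau}|f(x+t)-2f(x)+f(x-t)|,\\
H(f)&\triangleq\sum_{k\ge0}2^k\omega_2(f,2^{-k}).
\end{align}
The sum is finite if $f'$ is H\"older continuous.

\begin{proposition}\label{prop:upper}
Every scheme satisfies
\begin{align}
\sum_n\lla\delta_n^2\rra&\le CL,\label{eq:U1}\\
\sum_n\lla\delta_n^2\rra&\le C\,(1+H(f))^2.\label{eq:U2}
\end{align}
If $f$ is nondecreasing and $0<\eta\le1/4$, then also
\begin{align}
\sum_n\lla\delta_n^2\rra\le C(1+\eta L\ell)+\frac{16}{\eta}\sum_n\lla v_n\rra.\label{eq:U3}
\end{align}
\end{proposition}

These three inequalities are proved in Appendices~\ref{app:lip}, \ref{app:smooth}, and \ref{app:mono}, respectively. By Lemma~\ref{lem:sym}, it suffices there to treat binary schemes, with $8/\eta$ in place of $16/\eta$.

The proofs share one device. We add artificial noisy observations of $\bm g$ and measure how much they reveal about the signs. For any random element $\mathcal Y_n$, Pinsker's inequality gives $\langle\langle\epsilon_n\mid\cA_n,\mathcal Y_n\rangle^2\rangle\le2I(\epsilon_n;\mathcal Y_n\mid\cA_n)$. If $V_n$ is determined by $\cA_n$ and $\mathcal Y_n$, the Cauchy--Schwarz inequality therefore gives
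\begin{align}
\Bigl|\sum_n\lla\epsilon_nV_n\rra\Bigr|\le
\Bigl(2\sum_nI(\epsilon_n;\mathcal Y_n\mid\cA_n)\Bigr)^{1/2}\Bigl(\sum_n\lla V_n^2\rra\Bigr)^{1/2}.\label{eq:pinsker}
\end{align}

Finally, a standard doubling argument removes the prior bound on $\|\bm g\|$.

\begin{lemma}\label{lem:double}
Let $\gamma\ge1$. Suppose that for each $G>0$ some filter satisfies $E\le\gamma^2(G^2+\Xi)$ for unrestricted input whenever $\|\bm g\|\le G$. Then $\gamma_N(f)\le C\gamma$.
\end{lemma}

\begin{proof}
We may clip the output of each such filter to $[-G,G]$. Let
\[
R_n^2=\min_{\bm w}\Bigl\{\|\bm w\|^2+\sum_{i\le n}\bigl(d(i)-f(\bm w^\top\bm u(i))\bigr)^2\Bigr\}.
\]
This sequence is nondecreasing, $|d(n)|\le2R_n$, and $R_T^2\le\|\bm g\|^2+\Xi$. Output zero while $R_{n-1}=0$. While $R_{n-1}\in(2^{j-1},2^j]$, where $j\in\mathbb Z$, run a fresh copy of the filter with $G=2^j$.

The steps of this run with $R_n\le2^j$ form an initial segment. One scenario with disturbance energy at most $4^j$ explains that segment, so $\sum e(n)^2\le(4\gamma^2+2)4^j$ on it. At the step where $R_n$ first enters $(2^{j-1},2^j]$, we have $|e(n)|\le3\cdot2^j$. Steps with $R_n=0$ have $e(n)=0$. Only indices with $2^j<2R_T$ occur, so $\sum_ne(n)^2\le C\gamma^2R_T^2$. Now use $E\le2\sum_ne(n)^2+2\Xi$.
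\end{proof}

\section{Results and Discussion}\label{sec:results}
\subsection{Error energy and $H^\infty$ norm}
\begin{theorem}\label{thm:main}
Let $f\in\{f_S,f_D\}$, with delay-line or unrestricted input. If $0<Z<1$, then for all $B\ge0$,
\begin{align}
c_Z\left(1+B+\sqrt{BL/\ell}\right)\le\cE_N(f,B)\le C\left(1+B+\sqrt{BL\ell}\right).\label{eq:main1}
\end{align}
For every $Z>0$,
\begin{align}
c\,(L/\ell)^{1/4}\le\gamma_N(f)\le C\,(L\ell)^{1/4}.\label{eq:main2}
\end{align}
Both upper bounds hold for every nondecreasing $1$-Lipschitz $f$ with $f(0)=0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dual} and (\ref{eq:U3}), for each $\eta\in(0,1/4]$ some filter satisfies
\begin{align}
E\le C(1+\eta L\ell)+(1+16/\eta)\,\Xi\qquad(\|\bm g\|\le1).\label{eq:tradeoff}
\end{align}
The choice $\eta=\min\{1/4,\sqrt{B/(L\ell)}\}$ gives the upper bound in (\ref{eq:main1}) for $B>0$, and (\ref{eq:clean}) covers $B=0$. For (\ref{eq:main2}), apply (\ref{eq:tradeoff}) to $f(Gx)/G$ with $\eta=1/(4\sqrt{L\ell})$ and use Lemma~\ref{lem:double}.

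For the lower bounds, first take $\bm g=\pm\bm e_1$ and apply $\lfloor B/f(1)^2\rfloor+1$ unit impulses, $N$ samples apart. Let the noise cancel all responses but the last. Up to the last impulse, the filter gives the same outputs in both scenarios. Since $f$ is odd, $\cE_N(f,B)\ge\max\{B,f(1)^2\}\ge c_Z(1+B)$.

This proves the lower bound in (\ref{eq:main1}) unless $N$ is large in terms of $Z$ and $\ell/L\le B\le L/\ell$. In that case, take
\[
m=\left\lceil2\sqrt{L/(\ell B)}\right\rceil,\qquad K=\lfloor L/(3\ell)\rfloor.
\]
Then $2\le m\le3L$, and $(2m)^{K+1}\le(6L)^{K+1}<N$. Proposition~\ref{prop:lower} gives $\Xi\le K/(4m^2)\le B$ and
\[
E\ge\frac{\kappa^4K}{32m}\ge c_Z\sqrt{BL/\ell}.
\]
Finally, rescaling $\bm g$, $d$, and $y$ shows that $\gamma_N(f)$ does not depend on $Z$. Taking $Z=1/2$ and using $\cE_N(f,1)\le2\gamma_N(f)^2$ proves the lower bound in (\ref{eq:main2}).
\end{proof}

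The long-filter limit is thus discontinuous at zero noise. For $0<Z<1$,
\begin{align}
\sup_N\cE_N(f,0)\le1,\qquad\text{whereas}\qquad\lim_{N\to\infty}\cE_N(f,B)=\infty\quad\text{for every }B>0.
\end{align}
This does not conflict with the finite MSEs in \cite{MY}, which are averages under white input and independent noise.

The growth of $\gamma_N$ disappears if the flat parts of $f$ are given a positive slope. Suppose that all slopes lie in $[a,1]$ with $a>0$. For the filter (\ref{eq:lms}), we then have $x-\bm w^\top\bm u=(1+t)e_a$ with $0\le t\le1/a-1$. Since $ee_a\ge-\xi^2/4$, each step decreases $\|\bm g-\bm w\|^2$ by at least $e_a^2-(1+t/2)\xi^2$. Hence $\gamma_N^2\le(1+1/a)/2$. We show next that the growth also disappears if the corners are rounded.

\subsection{Cost of unit noise gain and equality of the two types}
\begin{theorem}\label{thm:cost}
Let $f$ be $1$-Lipschitz with $f(0)=0$.
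\begin{enumerate}
\item[(a)] For either input model, $\Gamma_N(f)\le C\min\{L,(1+H(f))^2\}$.
\item[(b)] For unrestricted input, $\Gamma_N(f)=\Theta(\log N)$ as $N\to\infty$ whenever $f$ has a corner in $(-1,1)$.
\item[(c)] Let $f_S$ and $f_D$ have the same threshold $Z\in(0,1)$. For either input model, both $\Gamma_N(f_S)$ and $\Gamma_N(f_D)$ are $\Theta(\log N)$, and
\begin{align}
\left|\sqrt{\Gamma_N(f_S)}-\sqrt{\Gamma_N(f_D)}\right|\le1,\qquad
\lim_{N\to\infty}\frac{\Gamma_N(f_S)}{\Gamma_N(f_D)}=1.\label{eq:equal}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from (\ref{eq:Gamma}), (\ref{eq:U1}), and (\ref{eq:U2}). Part (b) then follows from Proposition~\ref{prop:corner}. For (c), Proposition~\ref{prop:lower} with $m=9$ gives $\Gamma_N\ge\kappa^4K/324$ whenever $N\ge N_Z$ and $18^{K+1}<N$. Since $\delta_n$ is linear in $f$, (\ref{eq:Gamma}) shows that $\sqrt{\Gamma_N}$ is a seminorm in $f$. The sum $f_S+f_D$ is the identity, whose seminorm is at most one. This proves the inequality in (\ref{eq:equal}), and the limit follows because both costs diverge.
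\end{proof}

The proof gives a general condition for such an equality. If $\Gamma_N(f)\to\infty$, and $H(\tilde f-f)$ or $H(\tilde f+f)$ is finite, then $\Gamma_N(\tilde f)/\Gamma_N(f)\to1$. Only the nonsmooth part of a nonlinearity, up to its sign, affects the leading term.

The erf-type saturation $f(x)=\int_0^x\exp(-t^2/(2Z^2))\,\mathrm dt$ and the corresponding dead zone $x-f(x)$ both satisfy $\omega_2(f,\tau)\le C\min\{\tau^2/Z,Z\}$. Hence $H$ is bounded by an absolute constant for every $Z$, and thus under every rescaling $f(Gx)/G$. By Theorem~\ref{thm:cost}(a) and Lemma~\ref{lem:double}, both $\Gamma_N$ and $\gamma_N$ are bounded for these functions. Replacing clipping by the erf therefore changes the worst-case behavior qualitatively.

\subsection{Consequences for online regression}
The construction of Sect.~\ref{sec:lower} applies directly to a single ReLU $f(x)=x_+$ with unrestricted input. Take $\bm g=[1,\bm h^\top]^\top/\sqrt2$ and $\bm u=[\Delta_k,-\bm q_{\nu,j}^\top]^\top/\sqrt2$, so that $x=t_{\nu,j}/2$. Choosing the bits as before gives (\ref{eq:lower}) with $\kappa^2=1/2$. With $K=\lceil m^{3/2}\rceil$ and $m\to\infty$, the error energy diverges while the noise energy tends to zero. Consequently, in the near-realizable setting proposed in \cite{DMM}, the total squared error cannot be bounded by any function of the noise budget and a bound on the noise-free minimax error alone.

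Our upper bound also improves the noise-free result of \cite{DMM}.

\begin{corollary}\label{cor:relu}
Suppose that $d(n)$ is obtained, without noise, by clipping $\sum_{j=1}^ka_j(\bm g_j^\top\bm u(n))_+$ to $[-1,1]$, where $|a_j|\le1$, $\|\bm g_j\|\le1$, and $\|\bm u(n)\|\le1$. Some filter satisfies $\sum_ne(n)^2\le Ck^2\log N$ for all such data.
\end{corollary}

\begin{proof}
As in Lemma~\ref{lem:dual}, it suffices to bound $\sum_n\langle\Var(d(n)\mid\cA_n)\rangle$ for every distribution on finitely many such scenarios. Let $F(n)$ be the unclipped sum, and put $\delta_n^F=\langle F(n)\mid\cF_n\rangle-\langle F(n)\mid\cA_n\rangle$. Clipping is nondecreasing and $1$-Lipschitz, so
\[
\Var(d(n)\mid\cA_n)\le\Cov(d(n),F(n)\mid\cA_n)=\Cov(d(n),\delta_n^F\mid\cA_n).
\]
Hence $\langle\Var(d(n)\mid\cA_n)\rangle\le\langle(\delta_n^F)^2\rangle$. The identity $ax_+=(a_+x)_+-((-a)_+x)_+$ writes $F$ as a sum of $2k$ ReLUs with fixed signs and weights in the unit ball. The triangle inequality and (\ref{eq:U1}) complete the proof.
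\end{proof}

For fixed $k\ge2$, this matches the order of the lower bound in \cite{DMM}.

\section{Conclusions}\label{sec:conclusions}
We have shown that the $H^\infty$ guarantee of linear adaptive filtering, which is uniform in the tap length, has no counterpart for unknown systems with a saturation or a dead zone. For both types, the optimal norm grows as $(\log N)^{1/4+o(1)}$. For a common threshold in $(0,1)$, their costs of unit noise gain have exact order $\log N$ and are asymptotically equal. The erf models of the two types have neither kind of growth.

The growth is slow and our constants are not optimized, so the results identify a limitation of principle and are not numerical design rules. Three questions remain. The two sides of (\ref{eq:main1}) differ by a factor of up to order $\log\log N$. We have not determined the leading constant of $\Gamma_N$, nor whether the two types have asymptotically equal $\gamma_N$. Finally, the filters behind our upper bounds come from a minimax argument, and we do not know how closely a filter of practical complexity can approach them.

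\appendix
\section{Derivation of (\ref{eq:U1})}\label{app:lip}
In the appendices, the scheme is binary, $\omega$ denotes its outcome, and we write $x_n$ and $\bm u_n$ for $x(n)$ and $\bm u(n)$. We first prove that
\begin{align}
\sum_n\lla a_n\epsilon_nf(x_n)\rra\le C\sqrt L\label{eq:A0}
\end{align}
whenever the $a_n$ are $\cA_n$-measurable and $\sum_na_n^2\le1$ for every outcome. Let $\bm U$ be the matrix with rows $a_n\bm u_n^\top$. The eigenvalues $\lambda_1,\dots,\lambda_N$ of $\bm U^\top\bm U$ have sum at most one. We may assume that $\bm U\ne\bm0$ with positive probability.

{\it Artificial observations.}
Let $W_1,\dots,W_T$ be standard Brownian motions, independent of each other and of $\omega$. For $s>0$, put
\[
Y_n(s)=sa_nx_n+W_n(s).
\]
Let $\cG_n(s)$ be generated by $\cA_n$ and by $Y_i(s')$ for $i\le n$ and $s'\le s$. These fields increase with $s$. The bridges $Y_i(s')-(s'/s)Y_i(s)$ are independent of $\omega$ and of the endpoints. Thus only the endpoints $Y_i=Y_i(s)$ matter for inference about $\omega$. Define
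\[
J(s)\triangleq\sum_nI(\omega;Y_n\mid\cA_n,Y_{<n}).
\]
We need three estimates involving $J(s)$.

First, put $\cA_{T+1}=\cF_T$. Expanding $I(\omega;Y_{\le n}\mid\cA_n)$ in two ways gives
\begin{multline*}
I(\omega;Y_{<n}\mid\cA_n)+I(\omega;Y_n\mid\cA_n,Y_{<n})\\
=I(\cA_{n+1};Y_{\le n}\mid\cA_n)+I(\omega;Y_{\le n}\mid\cA_{n+1}).
\end{multline*}
The first and last terms telescope when we sum over $n$. Since $\epsilon_n$ is $\cA_{n+1}$-measurable,
\begin{align}
\sum_nI(\epsilon_n;Y_{\le n}\mid\cA_n)\le J(s).\label{eq:A1}
\end{align}

Second, for a variable $X$ of finite variance and an independent standard Gaussian $W$, the I--MMSE formula \cite{GSV} states that
\[
I(X;\sqrt sX+W)=\frac12\int_0^s\lla\Var(X\mid\sqrt tX+W)\rra\mathrm dt.
\]
The integrand is nonincreasing. Applying this to $X=a_nx_n$, conditionally on $\cA_n$ and $Y_{<n}$, gives
\begin{align}
\sum_n\lla a_n^2\Var(x_n\mid\cG_n(s))\rra\le2J(s)/s.\label{eq:A2}
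\end{align}

Third, given $\omega$, the vector $[Y_1,\dots,Y_T]^\top/\sqrt s$ has law $\mathcal N(\sqrt s\,\bm U\bm g,\bm I)$. Compare it with $\mathcal N(\bm0,\bm I+\theta\bm U\bm U^\top)$, where $\theta>0$. Under the latter law, the conditional distribution of coordinate $n$ given the earlier ones depends only on the first $n$ rows of $\bm U$, which are $\cA_n$-measurable. Mutual information is at most the average Kullback--Leibler divergence from any such reference distribution. By the chain rule, $J(s)$ is at most the average divergence between the two Gaussian laws. That divergence equals
\[
\frac12\sum_jr(\theta\lambda_j)+\frac s2\,\bm g^\top\bm U^\top(\bm I+\theta\bm U\bm U^\top)^{-1}\bm U\bm g,
\]
where $r(z)\triangleq\log(1+z)-z/(1+z)$. Consequently,
\begin{align}
2J(s)\le\sum_j\lla r(\theta\lambda_j)\rra+s/\theta.\label{eq:A3}
\end{align}

{\it Chaining.}
For $k\in\mathbb Z$, put $R_k=\sum_j\langle r(2^k\lambda_j)\rangle$ and $s_k=2^kR_k$. The function $r$ is increasing, so the $s_k$ are positive and increasing. By (\ref{eq:A3}), $J(s_k)\le R_k$. From $r(z)\le\min\{z^2,\sqrt z\}$ and $\sum_j\lambda_j\le1$, we obtain
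\begin{align}
\frac{R_k}{2^k}\le\min\left\{2^k,\sqrt{N/2^k}\right\},\qquad
\sum_{k\in\mathbb Z}\frac{R_k}{2^k}
=\sum_j\lla\sum_{k\in\mathbb Z}\frac{r(2^k\lambda_j)}{2^k}\rra\le C.\label{eq:A4}
\end{align}
The last step holds because each inner sum is at most $C\lambda_j$.

Let $\hat f_{n,k}=\langle f(x_n)\mid\cG_n(s_k)\rangle$. Since $f$ is $1$-Lipschitz, (\ref{eq:A2}) gives
\[
\sum_n\lla a_n^2(\hat f_{n,k+1}-\hat f_{n,k})^2\rra\le\sum_n\lla a_n^2(f(x_n)-\hat f_{n,k})^2\rra\le2^{1-k}.
\]
Hence $\sum_n\langle a_n\epsilon_n\hat f_{n,k}\rangle$ tends to the left-hand side of (\ref{eq:A0}) as $k\to\infty$. By (\ref{eq:pinsker}) and (\ref{eq:A1}), its modulus is at most $\sqrt{2R_k}$, which tends to zero as $k\to-\infty$. By the same two inequalities, its increment from $k$ to $k+1$ is at most $\sqrt{2R_{k+1}\cdot2^{1-k}}$. Therefore
\[
\sum_n\lla a_n\epsilon_nf(x_n)\rra\le\sqrt8\sum_{k\in\mathbb Z}\sqrt{R_k/2^k}.
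\]
The terms with $k<0$ or $k>\log_2N$ have a bounded sum by the first estimate in (\ref{eq:A4}). The other terms sum to at most $C\sqrt L$ by the second estimate and the Cauchy--Schwarz inequality. This proves (\ref{eq:A0}).

{\it Stopping.}
Let $Q$ be the largest value of $\langle\sum_{i\ge n}\alpha_i^2\mid\cA_n\rangle$ over all times $n$ and all atoms of positive probability. It suffices to show $Q\le CL$, and we may assume $Q>0$. Condition on a maximizing atom and discard the earlier times. The result is a binary scheme with $\sum_n\langle\alpha_n^2\rangle=Q$.

Let $n_*$ be the first $n$ with $\sum_{i\le n}\alpha_i^2>2Q$, or $\infty$ if there is none. The event $\{n_*=n\}$ belongs to $\cA_n$, and $\Pr(n_*<\infty)\le1/2$ by Markov's inequality. By the maximality of $Q$, we have $\langle\sum_{n\ge n_*}\alpha_n^2\rangle\le Q/2$. Apply (\ref{eq:A0}) with $a_n=\alpha_n\mathbf 1\{n<n_*\}/\sqrt{2Q}$. In view of (\ref{eq:alpha}), this gives $Q/2\le C\sqrt{2QL}$, and (\ref{eq:U1}) follows.

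\section{Derivation of (\ref{eq:U2})}\label{app:smooth}
Here and in Appendix~\ref{app:mono}, we perturb $\bm g$ itself. Let $\bm W$ be an independent standard Brownian motion in $\mathbb R^N$. For $k\ge0$, put
\[
\tau_k=2^{-k},\quad \bm g^{(k)}=\bm g+\bm W(\tau_k^2),\quad x_{n,k}=\bm u_n^\top\bm g^{(k)},\quad \mu_k=\min\{1,\sqrt N\tau_k\}.
\]
The increment $\bm g^{(k)}-\bm g^{(k+1)}$ is centered Gaussian and independent of $(\omega,\bm g^{(k+1)})$. Let $\mathcal Y^{(k)}=(\bm g^{(0)},\dots,\bm g^{(k)})$. The chain rule and the capacity formula of the Gaussian channel give
\[
2\sum_nI(\epsilon_n;\mathcal Y^{(k)}\mid\cA_n)\le2I(\bm g;\bm g^{(k)})\le N\log\left(1+\frac1{N\tau_k^2}\right)\le\frac{\mu_k}{\tau_k^2},
\]
where we used $\log(1+z)\le\min\{z,\sqrt z\}$. Thus, if $V_n$ is determined by $\cA_n$ and $\mathcal Y^{(k)}$, then (\ref{eq:pinsker}) yields
\begin{align}
\Bigl|\sum_n\lla\epsilon_nV_n\rra\Bigr|\le\frac{\sqrt{\mu_k}}{\tau_k}\Bigl(\sum_n\lla V_n^2\rra\Bigr)^{1/2}.\label{eq:iso}
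\end{align}

Put $Q=\sum_n\langle\alpha_n^2\rangle=\sum_n\langle\alpha_n\epsilon_nf(x_n)\rangle$, and expand
\[
f(x_n)=f(x_{n,0})+\sum_{k\ge0}\bigl(f(x_{n,k+1})-f(x_{n,k})\bigr).
\]
By (\ref{eq:iso}), the first term contributes at most $\sqrt{2Q}$. In the $k$th term, average over the increment $t=x_{n,k}-x_{n,k+1}$, which is conditionally symmetric with variance at most $\tau_k^2$. The result is determined by $\cA_n$ and $\bm g^{(k+1)}$. By the standard inequality $\omega_2(f,\lambda\tau)\le(1+\lambda)^2\omega_2(f,\tau)$, its modulus is at most $2\omega_2(f,\tau_k)$. Applying (\ref{eq:iso}) at level $k+1$ and summing, we find $Q\le(\sqrt2+4H(f))\sqrt Q$. This proves (\ref{eq:U2}).

\section{Derivation of (\ref{eq:U3})}\label{app:mono}
We first show that a ramp function contributes little if it is rarely active.

\begin{lemma}\label{lem:ramp}
Let $a_n$ and $b_n\in[-1,1]$ be $\cA_n$-measurable. Suppose that $\Pr(x_n>b_n\mid\cA_n)\le\eta$ whenever $a_n\ne0$. With $Q=\sum_n\langle a_n^2\rangle$,
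\[
\Bigl|\sum_n\lla a_n\epsilon_n(x_n-b_n)_+\rra\Bigr|\le C\sqrt{(1+\eta L\ell)\,Q}.
\]
\end{lemma}

\begin{proof}
Use the notation of Appendix~\ref{app:smooth}, and let $\Lambda=16\sqrt\ell$. Suppressing $n$, write
\[
t=x_n-b_n,\qquad t_k=x_{n,k}-b_n,\qquad \chi_k=\mathbf 1\{t_k>\Lambda\tau_k\}.
\]
Then $t_k\chi_k\to t_+$ in mean square, and
\[
t_{k+1}\chi_{k+1}-t_k\chi_k=(t_{k+1}-t_k)\chi_{k+1}+V_{n,k},\qquad V_{n,k}\triangleq t_k(\chi_{k+1}-\chi_k).
\]
The first term on the right has mean zero given $\omega$ and $\bm g^{(k+1)}$, so it contributes nothing. The initial term $t_0\chi_0$ contributes at most $\sqrt{5Q}$ by (\ref{eq:iso}).

Checking the two cases in which $\chi_k\ne\chi_{k+1}$ shows that $|V_{n,k}|\le\Lambda\tau_k+|t_{k+1}-t_k|$. Given $\omega$, both $|t_k-t|$ and $|t_{k+1}-t|$ are at most $\Lambda\tau_k/4$, except with probability at most $4\exp(-\Lambda^2/32)=4L^{-8}$. When both bounds hold, $V_{n,k}=0$ unless $t\in(\Lambda\tau_k/4,5\Lambda\tau_k/4]$. Let $p_{n,k}$ be the conditional probability, given $\cA_n$, that $t$ lies in this interval. Using the Cauchy--Schwarz inequality on the exceptional event, we get
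\[
\lla V_{n,k}^2\mid\cA_n\rra\le C\Lambda^2\tau_k^2\left(p_{n,k}+L^{-4}\right).
\]
The intervals lie in $(0,\infty)$ and cover each point at most three times. Hence $\sum_kp_{n,k}\le3\eta$ whenever $a_n\ne0$. Also, $\sum_k\mu_k\le\sum_k\sqrt{\mu_k}\le CL$. By (\ref{eq:iso}) at level $k+1$, the total contribution of the $V_{n,k}$ is at most
\[
C\Lambda\sum_{k\ge0}\sqrt{\mu_k}\left[\Bigl(\sum_n\lla a_n^2p_{n,k}\rra\Bigr)^{1/2}+\frac{\sqrt Q}{L^2}\right]
\le C\Lambda\sqrt{L\eta Q}+\frac{C\Lambda}{L}\sqrt Q.
\]
Since $\Lambda/L$ is bounded, the lemma follows.
\end{proof}

Now let $f$ be nondecreasing. Call time $n$ {\it sharp} if $\alpha_n>0$ and $\langle v_n\mid\cA_n\rangle\le\eta\alpha_n^2/8$. This event belongs to $\cA_n$. The other times contribute at most $(8/\eta)\sum_n\langle v_n\rangle$ to $\sum_n\langle\alpha_n^2\rangle$. Put $a_n=\alpha_n$ at sharp times and $a_n=0$ otherwise. It remains to prove that $Q=\sum_n\langle a_n^2\rangle\le C(1+\eta L\ell)$.

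Fix an atom of $\cA_n$ on which $n$ is sharp. Let $P_\pm$ be the conditional laws of $x_n$ given $\epsilon_n=\pm1$, and let $F_\pm$ be their distribution functions. Under $P_\pm$, the variable $f(x_n)$ has mean $p\pm\alpha_n$ for some $p$, and variance at most $\eta\alpha_n^2/4$. By continuity, there are $z_\pm$ with $f(z_\pm)=p\pm\alpha_n/2$. Monotonicity and the Lipschitz bound give $z_+-z_-\ge\alpha_n$. By Chebyshev's inequality,
\[
P_+(x_n\le z_+)\le\eta,\qquad P_-(x_n\ge z_-)\le\eta.
\]
Hence $F_--F_+\ge1-2\eta\ge1/2$ on $[z_-,z_+]$. Define
\[
b_n^-=\inf\{z:P_-(x_n\le z)>\eta\},\qquad b_n^+=\sup\{z:P_+(x_n\ge z)>\eta\}.
\]
These numbers lie in $[-1,1]$, with $b_n^-\le z_-$ and $b_n^+\ge z_+$. On $(b_n^-,z_-)$ we have $F_-\ge\eta\ge F_+$, and on $(z_+,b_n^+)$ we have $F_-\ge1-\eta\ge F_+$. Moreover, each of the events $\{x_n<b_n^-\}$ and $\{x_n>b_n^+\}$ has probability at most $\eta$ under both laws.

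Clipping $x_n$ to $[b_n^-,b_n^+]$ gives
\[
\bar x_n=x_n+(b_n^--x_n)_+-(x_n-b_n^+)_+,
\]
which is again the decomposition of a saturation into the identity minus a dead zone. By the preceding inequalities,
\[
\lla\epsilon_n\bar x_n\mid\cA_n\rra=\frac12\int_{b_n^-}^{b_n^+}(F_--F_+)\,\mathrm dz\ge\frac{\alpha_n}4.
\]
Set $b_n^\pm=\pm1$ at the other times. Then $Q/4\le\sum_n\langle a_n\epsilon_n\bar x_n\rangle$. By the orthogonality of martingale differences, the linear part of $\bar x_n$ contributes
\[
\Bigl\langle\bm g^\top\sum_na_n\epsilon_n\bm u_n\Bigr\rangle\le\Bigl\langle\Bigl\|\sum_na_n\epsilon_n\bm u_n\Bigr\|^2\Bigr\rangle^{1/2}\le\sqrt Q.
\]
Lemma~\ref{lem:ramp}, applied to $\bm g$ and to $-\bm g$, bounds the contributions of the two ramps. Thus $Q/4\le\sqrt Q+C\sqrt{(1+\eta L\ell)Q}$, which proves (\ref{eq:U3}).

\end{document}
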